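# Optimal Long-Range Connectivity for Equal-Neighbor Consensus with Interference: Four Is the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the equal-neighbor consensus iteration can be accelerated by choosing its topology, when every iteration must be scheduled over an interference-limited channel. The $n$ nodes are placed at random on the $d$-dimensional torus, the topology is fixed and undirected, and time is counted in TDMA slots to polynomial accuracy. Vanka, Haenggi and Gupta showed that a supercritical disk graph of radius $r$ needs $\Theta(nr^{d-2}\log n)$ slots, and found that their sparse long-range links bring no gain for $d\ge2$. We ask: (a) What is the best that added links of length at most $s$ can do? and (b) What is the best connected topology? We show that the optimal added links reduce the convergence time by a factor of order $(s/r)^{2-d/2}$ for $d\le3$, and by at most a constant for $d\ge4$. A common transmit power and a constant-factor increase in the number of edges suffice. For $d=2,3$ the gain depends on unequal degrees. With comparable degrees it disappears, except for a factor of order $\log(s/r)$ in the plane that requires power control. Over all connected topologies, the optimum is $\Theta(\sqrt n\log n)$ for $d\le4$ and, with a common power, $\Theta(n^{2/d}(\log n)^{3/2-2/d})$ for $d\ge5$. We also show that $\Theta(\sqrt{\log n})$ slots are necessary and sufficient to connect a random network with a common power.

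## I. Introduction

### A. Motivation

In a consensus algorithm, each node repeatedly replaces its value with an average of its own value and those of its neighbors. The number of iterations is governed by the mixing time of a random walk [2], and a few long edges can reduce it sharply [3]. In a wireless network, however, a long edge silences other transmitters, so each iteration takes longer.

Vanka, Haenggi and Gupta [1] captured both effects in the *slot mixing time*: the mixing time of the natural random walk, multiplied by the length of the shortest TDMA schedule that forms the graph. For a disk graph, the spectral gap grows as $r^2$ and the schedule length as $r^d$, so the two effects cancel at $d=2$. They then joined every node to a few distant clusters, and again found no benefit for $d\ge2$.

That analysis concerns one way of adding long edges. It leaves open whether the obstacle is interference itself or the particular construction. In this paper we keep the iteration, the channel model and the performance measure of [1], and optimize over the graph.

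We know of no earlier result that determines this optimum. Nguyen and He [4], and the works they survey, give design algorithms for mixing matrices under a slot cost, with a prescribed base graph and graph-based conflicts. Beveridge and Bradonjić [5] bound mixing times on geometric graphs with unequal degrees, without interference. Another line of work changes the algorithm, using nonreversible lifted chains [6], time-varying hierarchical averaging [7], or aggregation on a tree, which takes $O(\log n)$ slots with power control [8]. Our lower bounds concern the iteration of [1] and do not apply to those algorithms.

Our problem also involves the number of slots needed merely to connect the nodes [9]. For random nodes, $O(\log^* n)$ slots suffice with power control [10]. With a common power, Avin, Lotker, Pasquale and Pignolet [11] proved bounds of $\Omega(\log\log n)$ and $O(\log n)$ on an interval, and left the planar case open. A logarithmic lower bound is sometimes quoted for this problem (see the related work in [10]). The one proved in [11] applies to round-robin schedules.

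### B. Main Contributions

We assume uniformly random nodes, a fixed SIR threshold, a path-loss exponent $\alpha>d$, and no noise or fading. All the following results hold asymptotically almost surely.

- **Arbitrary long-range links (Theorem 11).** Among graphs that contain a supercritical disk graph of radius $r$ and have no edge longer than $s$, the least slot mixing time is $\Theta(nr^{d/2}s^{d/2-2}\log n)$ for $d\le3$ and $\Theta(nr^{d-2}\log n)$ for $d\ge4$. The upper bounds use a common power. The lower bounds allow any power control.
- **Comparable degrees (Theorem 15).** If the ratio of the largest to the smallest degree is bounded, the disk graph is order-optimal among these graphs for $d\ge2$, with one exception. In the plane, power control gains a factor of order $1+\log(s/r)$ and no more.
- **All connected graphs (Theorem 19).** The optimum is $\Theta(\sqrt n\log n)$ for $d\le4$. With a common power it is $\Theta(n^{2/d}(\log n)^{3/2-2/d})$ for $d\ge5$.
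- **Connectivity (Corollary 18).** With a common power, connecting the nodes takes $\Theta(\sqrt{\log n})$ slots in every dimension. This closes the gap in [11].

The number four arises as follows. In $T$ slots, about $Ts^{-d}$ nodes can be heard at distance $s$. Since transmissions are broadcasts, each of these nodes can have about $T$ neighbors. The number of long edges can therefore grow as $T^2s^{-d}$. A prescribed number of them costs a schedule length proportional to $s^{d/2}$, while the spectral gap grows as $s^2$.

Sections II and III give the definitions and the model. Section IV proves general bounds on schedules and spectral gaps. Sections V, VI and VII treat the three classes of graphs, and Section VIII concludes.

## II. Definitions and Notation

Let $G$ be a connected simple graph on $V=\{1,\dots,n\}$ with degrees $d_i$. For $U\subset V$, write $\operatorname{vol}(U)=\sum_{i\in U}d_i$.

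**Definition 1** (Natural random walk). The natural random walk on $G$ has transition matrix $W$, with $W_{ii}=1/2$ and $W_{ij}=1/(2d_i)$ for each neighbor $j$ of $i$. Its stationary distribution is $\pi_i=d_i/\operatorname{vol}(V)$. Its spectral gap $\lambda(G)$ is one minus its second-largest eigenvalue. Its mixing time $T_{\rm mix}(\epsilon)$ is the least $k$ such that every row of $W^k$ is within total variation distance $\epsilon$ of $\pi$.

For $f:V\to\mathbb R$, put
$$\mathcal E(f)=\sum_{\{i,j\}\in E(G)}(f_i-f_j)^2,\qquad \mathcal V(f)=\min_{a\in\mathbb R}\sum_i d_i(f_i-a)^2 .$$

**Fact 2** ([12, Chaps. 12, 13]). The gap $\lambda=\lambda(G)$ is the minimum of $\mathcal E(f)/(2\mathcal V(f))$ over nonconstant $f$, and
$$\Big(\frac1\lambda-1\Big)\log\frac1{2\epsilon}\le T_{\rm mix}(\epsilon)\le\Big\lceil\frac1\lambda\log\frac1{\epsilon\min_i\pi_i}\Big\rceil .$$

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O$, $\Omega$ and $\Theta$, depend only on the fixed parameters $d,\alpha,\beta,\delta,\kappa$ introduced below. An event holds asymptotically almost surely (a.a.s.) if its probability tends to one as $n\to\infty$.

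## III. Problem Formulation

### A. Consensus and the Average

The nodes run the equal-neighbor iteration $\mathbf z(k+1)=W\mathbf z(k)$. As in [1], we take $\epsilon=n^{-\delta}$ for a fixed $\delta>0$. Since $W$ has trace $n/2$, we have $\lambda\le2/3$ for $n\ge4$. Also $\min_i\pi_i\ge n^{-2}$. Fact 2 therefore gives, uniformly over connected graphs,
$$T_{\rm mix}(n^{-\delta})=\Theta(\lambda(G)^{-1}\log n).\tag{1}$$

On an irregular graph the limit is the degree-weighted average. The ordinary average is recovered by the two-pass method of Olshevsky and Tsitsiklis [13]. The nodes run the iteration from $z_i(0)/d_i$ and from $1/d_i$, and divide the first result by the second. The two limits are $\sum_i z_i(0)/\operatorname{vol}(V)$ and $n/\operatorname{vol}(V)\ge1/n$. Hence for $\delta>1$, after $T_{\rm mix}(n^{-\delta})$ iterations, every ratio is within $O(n^{1-\delta})\|\mathbf z(0)\|_\infty$ of the average. Removing the bias thus costs only a constant factor.

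### B. Network Models

The positions $x_1,\dots,x_n$ are independent and uniform on $\mathbb R^d/\mathbb Z^d$. Distances are Euclidean distances on this torus, whose diameter is $\sqrt d/2$. An *$m$-tiling* divides the torus into $m^d$ cubes of side $1/m$. Two cubes are *adjacent* if they share a face. Points in the same or adjacent cubes are at most $2\sqrt d/m$ apart.

The disk graph $G^{\rm sh}(r)$ joins all pairs of nodes within distance $r$. Whenever $r$ appears, we assume the supercritical regime
$$r\to0,\qquad D:=nr^d=\omega(\log n).$$

**Fact 3.** For each fixed $\eta>0$, a.a.s. every axis-parallel cube of side at least $\eta r$, and every ball of radius at least $\eta r$, contains between $1-\eta$ and $1+\eta$ times its expected number of nodes.

To see this, apply the Chernoff and union bounds to a tiling whose side is a small constant multiple of $r$. Then approximate each cube or ball by tiles from inside and outside.

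**Definition 4** (Overlay). For $r\le s\le\sqrt d/2$, an *$(r,s)$-overlay* is a graph on $V$ that contains $G^{\rm sh}(r)$ and has no edge longer than $s$. A graph is *$\kappa$-balanced* if $d_{\max}\le\kappa d_{\min}$.

By Fact 3, a.a.s. every overlay is connected and has $d_{\min}\ge cD$. The long-range graph of [1] is a nearly regular overlay with $s=\Theta(r^\gamma)$, $0<\gamma<1$.

### C. Communication Model

Fix $\alpha>d$ and $\beta>0$. In each slot, a set $\mathcal S$ of nodes broadcasts with powers $P_i>0$. A node $j\notin\mathcal S$ decodes $i\in\mathcal S$ if and only if
$$P_i\|x_i-x_j\|^{-\alpha}\ge\beta\sum_{k\in\mathcal S\setminus\{i\}}P_k\|x_k-x_j\|^{-\alpha}.\tag{2}$$
A schedule *forms* $G$ if every node decodes each of its neighbors in some slot. Under *uniform power*, which is the model of [1], all powers are equal. Under *power control* they are arbitrary and may change between slots. Graphs and schedules may depend on all the node positions.

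### D. The Effective Convergence Time

**Definition 5** (Slot mixing time [1]). Let $T^*(G)$ be the least number of slots that form $G$ in the power model under consideration. Then $T_{\rm slots}(G)=T^*(G)\,T_{\rm mix}(n^{-\delta})$.

By (1),
$$T_{\rm slots}(G)=\Theta\Big(\frac{T^*(G)}{\lambda(G)}\log n\Big).\tag{3}$$
Our task is therefore to minimize $T^*/\lambda$.

## IV. Schedules and Spectral Gaps of General Topologies

### A. Topology Formation under Interference

Let $R_i$ be the length of the longest edge at node $i$. The first result uses exclusion arguments of the kind introduced by Gupta and Kumar [14].

**Proposition 6.** Suppose that $T$ slots form $G$, with arbitrary powers. Then:

(a) $d_{\max}\le(1+1/\beta)T$.

(b) For every $\ell>0$, at most $CT\ell^{-d}$ nodes have $R_i\ge\ell$.

(c) For every $\ell>0$, at most $CT^2\ell^{-d}$ edges have length at least $\ell$.

(d) If the power is uniform, then $\sum_iR_i^d\le CT$.

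*Proof.* (a) A decoded sender supplies at least a fraction $\beta/(1+\beta)$ of the total received power. So a node decodes at most $1+1/\beta$ senders per slot.

(b) We may assume $\ell\le\sqrt d/2$. Tile the torus with $O(\ell^{-d})$ cubes of diameter at most $\ell$. Fix a slot and a cube, and consider the senders in the cube that are decoded at distance at least $\ell$. Let $i$ be one of least power, decoded by $j$ at distance $t\ge\ell$. The others lie within $2t$ of $j$, so by (2) there are at most $2^\alpha/\beta$ of them. Now sum over cubes and slots.

(c) Every such edge has an endpoint counted in (b), and (a) bounds the degree of that endpoint.

(d) Assign each node $i$ to a slot in which its farthest neighbor decodes it. By (2), at most $2^\alpha/\beta$ other senders of that slot lie within $R_i$ of $x_i$. Consider the balls of radius $R_i/2$ around the nodes assigned to one slot. If several contain a common point and $i$ has the largest radius among them, all their centers lie within $R_i$ of $x_i$. Thus no point is covered more than $1+2^\alpha/\beta$ times. Each ball has volume at least $cR_i^d$, and summing over slots gives the claim. ∎

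For constructions we use a standard estimate. Suppose the points of a set $Z$ are pairwise at least $b$ apart, and all are at distance at least $t$ from $y$. A ball of radius $u$ contains at most $C(1+(u/b)^d)$ of them. Since $\alpha>d$, summing over dyadic shells gives
$$\sum_{z\in Z}\|z-y\|^{-\alpha}\le C\big(t^{-\alpha}+b^{-d}t^{d-\alpha}\big).\tag{4}$$
The next result is the usual spatial reuse schedule, as in [1], [14].

**Proposition 7.** Suppose $U\subset V$ has at most $h$ nodes in each cube of an $m$-tiling. There is a uniform-power schedule of $O(h)$ slots in which each node of $U$ transmits once and is decoded by all other nodes within distance $2\sqrt d/m$.

*Proof.* Fix $\nu\ge4\sqrt d$. Color the cubes greedily with $O(\nu^d)$ colors so that distinct cubes of one color are at least $\nu/m$ apart. Give each color $h$ slots, in which the nodes of $U$ in each cube of that color take turns.

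An intended receiver is at least $\nu/(2m)$ from every other sender, and in particular is silent. By (4), its interference is at most $C(\nu/m)^{-\alpha}$. Its signal is at least $(2\sqrt d/m)^{-\alpha}$. So (2) holds for a large constant $\nu$. ∎

### B. An Upper Bound on the Spectral Gap

On a regular graph, one would bound the gap with a smooth function of position. On an arbitrary graph, $\pi$ may be concentrated in a small region, and such a function may have very little variance. We therefore choose the test function by a region-growing argument.

Let $\varphi_0(x)$ and $\varphi_1(x)$ be the distances on the circle from the first coordinate of $x$ to $0$ and to $1/2$. By the law of large numbers, a.a.s.
$$\text{each of the slabs }\{\varphi_0<1/8\},\ \{\varphi_1<1/8\}\text{ contains at least }n/8\text{ nodes.}\tag{5}$$

**Proposition 8.** Assume (5). Let $G$ be connected, have no edge longer than $s$, and be formed in $T$ slots with arbitrary powers. Then
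$$\lambda(G)\le C\,\frac{T\,s^{2-d/2}}{\sqrt{nd_{\min}}}\quad(d\le3),\qquad\qquad\lambda(G)\le C\Big(\frac{T^2}{nd_{\min}}\Big)^{2/d}\quad(d\ge4).$$

*Proof.* Let $F$ be any set of at most $N$ edges, and let $|e|$ denote the length of $e$. By Proposition 6(c),
$$\sum_{e\in F}|e|^2\le\int_0^s2\ell\,\min\{N,CT^2\ell^{-d}\}\,d\ell .$$
For $d\le3$, bound the minimum by the geometric mean. For $d\ge4$, split the integral at $\ell=(T^2/N)^{1/d}$. This gives
$$\sum_{e\in F}|e|^2\le\begin{cases}CT\sqrt N\,s^{2-d/2},&d\le3,\\ CN^{1-2/d}T^{4/d},&d\ge4.\end{cases}\tag{6}$$

The slabs $\{\varphi_0<1/4\}$ and $\{\varphi_1<1/4\}$ are disjoint, so one of them has $\pi$-measure at most $1/2$. Let $\varphi$ be the corresponding function. For $k\ge0$, set
$$t_k=\tfrac14-2^{-k-3},\qquad U_k=\{i:\varphi(x_i)<t_k\},\qquad v_k=\operatorname{vol}(U_k).$$
By (5), $v_0\ge nd_{\min}/8$. Put $\Lambda=2^{\max(d,4)}$. The sequence $v_k$ is bounded, so there is a first $k$ with $v_{k+1}\le\Lambda v_k$. For this $k$ we have $v_k\ge\Lambda^kv_0$.

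Define
$$f_i=\min\Big\{1,\ \max\Big\{0,\ \frac{t_{k+1}-\varphi(x_i)}{t_{k+1}-t_k}\Big\}\Big\}.$$
This function equals $1$ on $U_k$ and vanishes outside $U_{k+1}$. Since $\pi(U_{k+1})\le1/2$, the Cauchy–Schwarz inequality gives $(\sum_i\pi_if_i)^2\le\frac12\sum_i\pi_if_i^2$. Hence $\mathcal V(f)\ge v_k/2$.

Moreover, $|f_i-f_j|\le2^{k+4}\|x_i-x_j\|$. Only the set $F$ of edges meeting $U_{k+1}$ contributes to $\mathcal E(f)$, and $|F|\le\Lambda v_k$. By Fact 2 and (6),
$$\lambda(G)\le\frac{4^{k+4}}{v_k}\sum_{e\in F}|e|^2\le\begin{cases}C\,4^k\,Ts^{2-d/2}\,v_k^{-1/2},&d\le3,\\ C\,4^k\,(T^2/v_k)^{2/d},&d\ge4.\end{cases}$$
Substitute $v_k\ge\Lambda^knd_{\min}/8$. The factor $4^k$ cancels, because $\Lambda^{1/2}=4$ in the first case and $\Lambda^{2/d}=4$ in the second. ∎

### C. A Lower Bound on the Spectral Gap

All our constructions have the following form. Take an $m$-tiling, whose cubes we call *cells*. In each cell $Q$, choose a set $H_Q$ of exactly $h$ nodes, called *gateways*. Any two gateways in the same or adjacent cells are neighbors. For a function $f$, let $a_Q$ be its mean over $H_Q$, and let $\bar a$ be the mean of the numbers $a_Q$.

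**Proposition 9.** Let $G$ be a connected graph of this form. Suppose that $\operatorname{vol}(Q)=O(h^2)$ for every cell and that, for every $f$,
$$\sum_Q\sum_{i\in Q}d_i(f_i-a_Q)^2\le B\,\mathcal E(f).\tag{7}$$
Then
$$\mathcal V(f)\le2B\,\mathcal E(f)+Ch^2\sum_Q(a_Q-\bar a)^2,\tag{8}$$
and $\lambda(G)\ge c/(B+m^2)$.

Both hypotheses hold, with $B=O(1)$, under the following *degree condition*: gateways have degree $O(h)$, and for some integer $g\ge1$ every other node has degree $O(g)$ and at least $g$ gateway neighbors in its own cell.

*Proof.* Inequality (8) follows from $(f_i-\bar a)^2\le2(f_i-a_Q)^2+2(a_Q-\bar a)^2$. For distinct cells, Jensen's inequality gives
$$h^2(a_Q-a_{Q'})^2\le\sum_{i\in H_Q,\ j\in H_{Q'}}(f_i-f_j)^2.\tag{9}$$
The Poincaré inequality on the discrete torus states that $\sum_Q(a_Q-\bar a)^2\le Cm^2\sum(a_Q-a_{Q'})^2$, where the last sum is over adjacent cells. With (8) and (9), it yields $\mathcal V(f)\le C(B+m^2)\mathcal E(f)$.

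Now assume the degree condition. The non-gateways in a cell have total degree at most a constant times the number of edges joining them to $H_Q$. That number is $O(h^2)$, so $\operatorname{vol}(Q)=O(h^2)$.

Let $\mathcal E_Q$ be the part of $\mathcal E(f)$ from edges inside $Q$. Since $H_Q$ is a clique,
$$h\sum_{j\in H_Q}(f_j-a_Q)^2=\sum_{\{j,j'\}\subset H_Q}(f_j-f_{j'})^2\le\mathcal E_Q.\tag{10}$$
So the gateways of $Q$ contribute $O(\mathcal E_Q)$ to (7). For any other node $i\in Q$, summing over $g$ of its neighbors $j\in H_Q$ gives
$$d_i(f_i-a_Q)^2\le C\sum_j\big[(f_i-f_j)^2+(f_j-a_Q)^2\big].$$
Sum this over $i$. Each gateway occurs $O(h)$ times, so the total is $O(\mathcal E_Q)$ by (10). ∎

## V. Convergence in Networks with Optimal Long-Range Connectivity

### A. Spectral Gap and Schedule of a Gateway Overlay

Let $m$ be the least power of two with $m\ge2\sqrt d/s$, and let $q=\lfloor\sqrt{s/r}\rfloor$. Divide each cell of the $m$-tiling into $q^d$ equal *subcells*. These have side $\Theta(\sqrt{rs})$.

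By Fact 3, for a small constant $c_1>0$ we can choose $g=\lfloor c_1D\rfloor$ gateways in each subcell. Each cell then has
$$h=gq^d=\Theta\big(n(rs)^{d/2}\big)$$
gateways, and each subcell contains $\Theta(h)$ nodes. Define $G^{\rm gw}(r,s)$ by adding two kinds of edges to $G^{\rm sh}(r)$:

- each gateway is joined to all other nodes in its subcell;
- any two gateways in the same or adjacent cells are joined.

All edges have length at most $s$. The three ranges $r$, $\sqrt{rs}$ and $s$ follow the product rule of geometric inhomogeneous random graphs [15], here with two node weights.

**Proposition 10.** A.a.s., for every $s\in[r,\sqrt d/2]$, the graph $G^{\rm gw}(r,s)$ has $O(nD)$ edges and spectral gap $\Omega(s^2)$. It can be formed with uniform power in $O(n(rs)^{d/2})$ slots.

*Proof.* A gateway has $O(D)$ disk neighbors, $O(h)$ neighbors in its subcell, and at most $(2d+1)h$ further gateway neighbors. Its degree is thus $O(h)$. Every other node has degree $O(D)+g=O(g)$ and is joined to the $g$ gateways of its subcell.

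The degree condition of Proposition 9 holds, so $\lambda\ge c/m^2\ge cs^2$. The total degree is $O(m^dh^2)=O(n^2r^d)=O(nD)$.

For the schedule, apply Proposition 7 three times:

1. With all nodes and the $\lceil1/r\rceil$-tiling, it forms the disk edges in $O(D)$ slots.
2. With all nodes and the subcells, it forms the edges inside subcells in $O(h)$ slots.
3. With the gateways and the cells, it forms the remaining edges in $O(h)$ slots. ∎

When $s=r$, no new edge is added. Thus Proposition 10 includes the bounds $\lambda=\Omega(r^2)$ and $T^*=O(nr^d)$ for the disk graph. Since Fact 3 covers all larger scales, the same proof gives the corresponding bounds for disk graphs of any larger radius.

### B. Rate of Convergence

**Theorem 11.** Let $r\to0$ and $nr^d=\omega(\log n)$. Under either uniform power or power control, a.a.s. for all $s\in[r,\sqrt d/2]$,
$$\min_{(r,s)\text{-overlays }G}T_{\rm slots}(G)=\begin{cases}\Theta\big(nr^{d-2}\,(r/s)^{2-d/2}\log n\big),&d\le3,\\ \Theta\big(nr^{d-2}\log n\big),&d\ge4.\end{cases}$$
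The optimal order is attained with uniform power, by $G^{\rm gw}(r,s)$ for $d\le3$ and by $G^{\rm sh}(r)$ for $d\ge4$.

*Proof.* The upper bounds follow from Proposition 10 and (3).

For the lower bounds, let an overlay be formed in $T$ slots. It has $d_{\min}\ge cD$, so $T\ge cD$ by Proposition 6(a). For $d\le3$, Proposition 8 gives
$$T/\lambda\ge c\sqrt{nD}\,s^{d/2-2}=c\,nr^{d/2}s^{d/2-2}.$$
For $d\ge4$, it gives
$$T/\lambda\ge c(nD)^{2/d}T^{1-4/d}\ge c\,n^{2/d}D^{1-2/d}=c\,nr^{d-2}.$$
Now apply (3). ∎

With $s=\Theta(r^\gamma)$, as in [1], the gain over the disk graph is of order $r^{-(1-\gamma)}$ in two dimensions and $r^{-(1-\gamma)/2}$ in three. Only a fraction $\Theta((r/s)^{d/2})$ of the nodes are gateways, and the average degree remains $\Theta(D)$.

## VI. Convergence in Networks with Balanced Degrees

The gateways above have much larger degrees than the other nodes when $s\gg r$. We now fix $\kappa>1$ and consider only $\kappa$-balanced overlays.

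### A. Bounding the Spectral Gap

**Proposition 12.** A.a.s., every $\kappa$-balanced $(r,s)$-overlay formed in $T$ slots with arbitrary powers satisfies
$$\frac T\lambda\ge\begin{cases}cn/s,&d=1,\\ cn/\log(es/r),&d=2,\\ cnr^{d-2},&d\ge3.\end{cases}$$
For $d=2$ and uniform power, $T/\lambda\ge cn$.

*Proof.* Take $f_i=\varphi_0(x_i)$. By (5), at least $n/8$ values are below $1/8$ and at least $n/8$ are above $3/8$. So $\mathcal V(f)\ge cnd_{\min}$. Also $\mathcal E(f)\le d_{\max}\sum_iR_i^2$. Hence
$$\lambda\le\frac Cn\sum_iR_i^2 .$$
For $d=2$ and uniform power, Proposition 6(d) completes the proof. In general, Proposition 6(b) gives
$$\sum_iR_i^2\le\int_0^s2\ell\min\{n,CT\ell^{-d}\}\,d\ell .$$
For $d=1$, the integral is $O(Ts)$. For $d\ge2$, the part over $[0,r]$ is at most $nr^2=O(Tr^{2-d})$, because $T\ge cD$. The part over $[r,s]$ is $O(T\log(s/r))$ for $d=2$ and $O(Tr^{2-d})$ for $d\ge3$. ∎

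### B. A Multiscale Overlay in the Plane

For $d=2$, every length scale contributes equally to the last integral. To attain the bound, we form links at logarithmically many scales in the same slots. The powers will be a fractional power of the link lengths, and different scales will be separated by a weighted geometric mean of their lengths. This method of sharing slots is taken from Halldórsson and Tonoyan [16]. We must also arrange the links so that the scales contribute additively to the spectral gap.

Since $\alpha>2$, we can fix $0<p<\theta<1$ with $(1-p)\alpha<\theta(\alpha-2)$. Let $K$ be a large constant power of two, and put $b_j=K^j$. Let $L$ be the largest integer with $K^{3L}\le s/r$, and assume $L\ge1$.

Let $m$ be the least power of two with $m\ge2\sqrt2/r$. Then $b_L^3\le m$, so $Kb_L$ divides $m$. Index the cells of the $m$-tiling by $\mathbb Z_m^2$, and choose $g=\lfloor c_1D\rfloor$ gateways in each. The disk graph already joins all nodes in the same or adjacent cells.

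For $1\le j\le L$, define
$$A_j=\big\{y\in b_j\mathbb Z_m:\ \operatorname{dist}(y,\,b_k\mathbb Z_m)\ge b_jK^{\theta(k-j)}\text{ for all }j<k\le L\big\},$$
where distances are cyclic. These sets are disjoint and periodic with period $b_L$. The condition for a given $k$ removes at most a fraction $3K^{-(1-\theta)(k-j)}$ of $b_j\mathbb Z_m$. So for large $K$,
$$|A_j|\ge m/(2b_j).\tag{11}$$

For each $j$, each $y\in A_j$ and each $x\in b_j\mathbb Z_m$, join all gateways of cell $(x,y)$ to all gateways of cell $(x+b_j,y)$. These are the horizontal edges of *level* $j$. Define vertical edges by exchanging the coordinates. Adding all these edges to $G^{\rm sh}(r)$ gives a graph $G^{\rm ms}$.

The new edges have length at most $2b_L/m\le s$. Each node gains at most $4g$ of them, because the sets $A_j$ are disjoint. By Fact 3, $G^{\rm ms}$ is a.a.s. $\kappa$-balanced if $c_1$ is small enough.

**Proposition 13.** A.a.s., $\lambda(G^{\rm ms})\ge cLr^2$.

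*Proof.* Fix $f$, and regard the gateway means as a function $a$ on $\mathbb Z_m^2$. Let $\Gamma_0$ be the sum of $(a_Q-a_{Q'})^2$ over adjacent cells. For $j\ge1$, let $\Gamma_j$ be the same sum over the pairs of cells joined at level $j$. These families of pairs are disjoint, so (9) gives
$$g^2\sum_{j=0}^L\Gamma_j\le\mathcal E(f).\tag{12}$$

Fix $j\ge1$, and let $Y$ be uniform on $A_j\times A_j$. In each row $y\in A_j$, the level-$j$ pairs form a cycle of length $m/b_j$. By Cauchy–Schwarz, the squared difference between any two values of $a$ on this cycle is at most $m/b_j$ times the row's contribution to $\Gamma_j$. The same holds for columns. For a product measure, the variance is at most the mean row variance plus the mean column variance. Thus by (11),
$$\operatorname{Var}a(Y)\le\frac{m}{b_j|A_j|}\,\Gamma_j\le2\Gamma_j .$$

Next divide $\mathbb Z_m^2$ into square blocks of side $b_L$. By periodicity, the block containing $Y$ is uniformly distributed. Let $X$ be uniform in that block, so that $X$ is uniform on $\mathbb Z_m^2$. The cells $X$ and $Y$ are joined within their block by a path of at most $2b_L$ steps. Applying Cauchy–Schwarz and averaging over the $(m/b_L)^2$ blocks gives
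$$\mathbb E\,(a(X)-a(Y))^2\le2b_L^3\,\Gamma_0/m^2\le2\Gamma_0/m .$$
Therefore $\operatorname{Var}a(X)\le4\Gamma_j+4\Gamma_0/m$.

Sum this over $j=1,\dots,L$. Using $L\le m$ and (12), we obtain
$$\sum_Q(a_Q-\bar a)^2=m^2\operatorname{Var}a(X)\le\frac{4m^2}{Lg^2}\,\mathcal E(f).$$
The degree condition of Proposition 9 holds with $h=g$. So (8) gives $\mathcal V(f)\le C(1+m^2/L)\,\mathcal E(f)$, and $m=\Theta(1/r)$. ∎

**Proposition 14.** If $K$ is a large enough constant, then a.a.s. $G^{\rm ms}$ can be formed in $O(D)$ slots with power control.

*Proof.* The disk edges take $O(D)$ slots of their own. By symmetry, it remains to schedule the horizontal edges. Since (2) is invariant under scaling, we measure lengths in units of one cell side.

Fix a power of two $\nu$ with $8\le\nu\le K$, and number the gateways in each cell. Use one slot for each $(u,v,w)\in\mathbb Z_\nu^2\times\{1,\dots,g\}$. In this slot, for every level $j$, gateway $w$ of each cell $(x,y)$ with
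$$x\in b_j\mathbb Z_m,\qquad y\in A_j,\qquad(x/b_j,\,y/b_j)\equiv(u,v)\pmod\nu$$
transmits with power $b_j^{p\alpha}$. Its intended receivers are the gateways of the cells $(x\pm b_j,y)$. The senders of level $k$ are pairwise at least $\nu b_k/2\ge b_k$ apart.

A level-$j$ receiver has signal at least $b_j^{p\alpha}(2b_j)^{-\alpha}$. We use (4) to bound the ratio of the interference from each level $k$ to this signal. Write $\sigma=K^{|k-j|}$. The constants $C$ below do not depend on $\nu$ or $K$.

- If $k=j$, the other senders are at distance at least $\nu b_j/4$. The ratio is at most $C\nu^{-\alpha}$.
- If $k>j$, the definition of $A_j$ puts the senders at distance at least $t=b_j\sigma^\theta/2$, and $t\le b_k$. The interference is at most $Cb_k^{p\alpha}t^{-\alpha}$, so the ratio is at most $C\sigma^{-(\theta-p)\alpha}$.
- If $k<j$, the definition of $A_k$ puts the senders at distance at least $t=b_k\sigma^\theta/2$, and $t\ge b_k/2$. The interference is at most $Cb_k^{p\alpha-2}t^{2-\alpha}$, so the ratio is at most $C\sigma^{(1-p)\alpha-\theta(\alpha-2)}$.

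These distance bounds also show that the receiver is silent. Both exponents of $\sigma$ are negative. So for some $\zeta>0$, the total ratio is at most
$$C\nu^{-\alpha}+C\sum_{l\ge1}K^{-\zeta l}.$$
Choosing first $\nu$ and then $K$ large makes this at most $1/\beta$. The number of slots is $\nu^2g=O(D)$. ∎

### C. Rate of Convergence

**Theorem 15.** Fix $\kappa>1$, and let $r\to0$ and $nr^d=\omega(\log n)$. A.a.s., for all $s\in[r,\sqrt d/2]$, the minimum of $T_{\rm slots}$ over $\kappa$-balanced $(r,s)$-overlays has the following order.

| Dimension | Uniform power | Power control |
|---|---|---|
| $d=1$ | $ns^{-1}\log n$ | $ns^{-1}\log n$ |
| $d=2$ | $n\log n$ | $n\log n/\log(es/r)$ |
| $d\ge3$ | $nr^{d-2}\log n$ | $nr^{d-2}\log n$ |

*Proof.* The lower bounds follow from Proposition 12 and (3).

For $d=2$ with power control and $s/r\ge K^3$, use Propositions 13 and 14, noting that $L=\Theta(\log(es/r))$. For $d=1$, use $G^{\rm sh}(s)$. In all remaining cases, use $G^{\rm sh}(r)$. Both disk graphs are a.a.s. $\kappa$-balanced by Fact 3. ∎

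Thus the negative conclusion of [1] for $d\ge2$ holds for every balanced overlay under uniform power.

*Remark.* Our proofs do not use the spectral gap $\Theta(r^{2\gamma})$ stated in [1] for its overlay, which needs correction when $\gamma<1/2$. That overlay uses an $M$-tiling with $M=\Theta(1/r)$, and joins tiles whose indices differ by a fixed integer $a$ along one axis. By Dirichlet's approximation theorem, there is an integer $1\le k\le\sqrt M$ with $ka/M$ within $M^{-1/2}$ of an integer. The function $\cos(2\pi kx^{(1)})$ of the first coordinate then changes by $O(\sqrt r)$ along every edge, and has variance $\Theta(1)$ by Fact 3. So the gap is $O(r)$. This only strengthens the negative conclusion for that overlay.

## VII. Convergence in Arbitrary Connected Networks

We now drop the requirement that the graph contain a disk graph. For $d\ge5$, the lower bound on $T/\lambda$ from Proposition 8 increases with $T$. We therefore need to know how few slots can connect the network.

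### A. The Shortest Connecting Schedule

Moscibroda and Wattenhofer [9] observed that exponentially spaced nodes are hard to schedule with uniform power. We find such configurations at scales below the typical distance between nodes.

**Proposition 16.** A.a.s., every uniform-power schedule in which each node is decoded at least once has $\Omega(\sqrt{\log n})$ slots.

*Proof.* Put $\rho_t=4^{-t}n^{-1/d}$, and fix $\Omega(n)$ disjoint balls of radius $\rho_0$. Call such a ball, with center $z$, a *$k$-chain* if it contains exactly $k$ nodes $y_1,\dots,y_k$, and $\rho_t\le\|y_t-z\|\le2\rho_t$ for each $t$.

First let the nodes form a Poisson process of intensity $n$. Write $\omega_d$ for the volume of the unit ball. Each ball is independently a $k$-chain with probability
$$e^{-\omega_d}\prod_{t=1}^k\omega_d(2^d-1)4^{-dt}\ge e^{-Ck^2}.$$
For $k=\lfloor c\sqrt{\log n}\rfloor$ with $c$ small, this is at least $n^{-1/2}$. The probability that there is no chain is then $e^{-\Omega(\sqrt n)}$. Conditioning on exactly $n$ nodes multiplies this bound by $O(\sqrt n)$. So a.a.s. a chain exists in our model.

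Fix a slot, and let $y_t$ be the outermost chain node decoded in it, say by a node at $x$. Every other node of the network is at least $\rho_t/2$ from $y_t$. Every $y_u$ with $u>t$ is within $5\rho_t/2$ of $y_t$. Hence $\|y_u-x\|\le6\|y_t-x\|$ for $u>t$. By (2), at most $6^\alpha/\beta$ of these inner nodes transmit. So at most $1+6^\alpha/\beta$ chain nodes are decoded per slot, and $\Omega(k)$ slots are needed. ∎

For the upper bound, put $\tau=\lceil\sqrt{\log n}\rceil$, and let $m$ be the largest power of two with $nm^{-d}\ge24\log n$. By the Chernoff bound, a.a.s. each cell of the $m$-tiling contains $\Theta(\log n)$ nodes.

**Proposition 17.** A.a.s., there is a uniform-power schedule of $O(\tau)$ slots in which every node transmits exactly once, and which forms a connected graph containing a spanning tree of each cell.

*Proof.* For $0\le k\le J:=2\tau$, call the cubes of the $2^km$-tiling *$k$-cubes*. For large $n$, the expected number of nodes in a $J$-cube is $\mu\le C4^{-\tau}\log n\le e^{-\tau}$. There are $n/\mu$ such cubes. The probability that one of them contains more than $2\tau$ nodes is at most
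$$(n/\mu)\,\mu^{2\tau+1}\le ne^{-2\tau^2}\le1/n .$$
Assume that none does, and that every cell is occupied.

The *leader* of an occupied cube is its node of least index. The *rank* of a node is the least $k$ for which it leads its $k$-cube, or $J+1$ if there is no such $k$. Give each node of rank $k\ge1$ a parent, namely the leader of its $(k-1)$-cube. The parent has smaller rank, so these edges form a spanning tree of each cell. Also join the leaders of adjacent cells. The resulting graph is connected.

For $k\le J$, each $k$-cube has at most one node of rank $k$. The children of this node lie in its $k$-cube. Its other neighbors lie in its $(k-1)$-cube or, if $k=0$, in adjacent cells. All of them are within distance $2\sqrt d/(2^km)$. So Proposition 7 schedules all nodes of rank $k$ in $O(1)$ slots.

A node of rank $J+1$ has its only neighbor in its own $J$-cube. Proposition 7 schedules all these nodes in $O(\tau)$ slots. The total is $O(J+\tau)=O(\tau)$. ∎

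**Corollary 18.** For fixed $d\ge1$, $\alpha>d$ and $\beta>0$, a.a.s. the least number of uniform-power slots whose successful links strongly connect the nodes is $\Theta(\sqrt{\log n})$. This holds whether or not a node may transmit more than once.

*Proof.* Strong connectivity requires every node to be decoded. Apply Propositions 16 and 17. ∎

Neither proof needs the wrap-around of the torus. The corollary therefore also holds on $[0,1]^d$, which includes the random setting of [11].

### B. Rate of Convergence

**Theorem 19.** A.a.s., the minimum of $T_{\rm slots}(G)$ over all connected graphs $G$ on the nodes is
$$\begin{cases}\Theta(\sqrt n\,\log n),&d\le4,\text{ under uniform power or power control},\\[2pt] \Theta\big(n^{2/d}(\log n)^{3/2-2/d}\big),&d\ge5,\text{ under uniform power}.\end{cases}$$
In each case the optimal order is attained with uniform power by a graph with $O(n)$ edges.

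*Proof.* *Lower bounds.* Apply Proposition 8 with $s=\sqrt d/2$ and $d_{\min}\ge1$. For $d\le3$, it gives $T/\lambda\ge c\sqrt n$. For $d\ge4$, it gives $T/\lambda\ge cn^{2/d}T^{1-4/d}$, which equals $c\sqrt n$ when $d=4$. For $d\ge5$, insert $T\ge c\sqrt{\log n}$ from Proposition 16. Then apply (3).

*Upper bound for $d\le3$.* Take the $q$-tiling with $q=\lfloor n^{1/(2d)}\rfloor$. A.a.s. each cube contains $\Theta(\sqrt n)$ nodes. Choose one gateway per cube, join it to the other nodes of its cube, and join all gateways to one another. This graph has $O(n)$ edges.

Regard the whole torus as one cell. The degree condition of Proposition 9 holds with $h=q^d=\Theta(\sqrt n)$ and $g=1$, so $\lambda\ge c$. Proposition 7 forms the edges inside the cubes in $O(\sqrt n)$ slots. One further slot per gateway forms the clique. Hence $T^*/\lambda=O(\sqrt n)$.

*Upper bound for $d\ge4$.* Take the cells and spanning trees of Proposition 17. Choose $h=\tau$ gateways in each cell, and join any two gateways in the same or adjacent cells. By Propositions 7 and 17, this graph is formed in $O(\tau)$ slots.

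Let $n_Q=\Theta(\log n)$ be the number of nodes in a cell $Q$. Then
$$\operatorname{vol}(Q)\le2n_Q+(2d+1)h^2=O(h^2),$$
so there are $O(n)$ edges in all. Cauchy–Schwarz along paths of the tree gives $(f_i-a_Q)^2\le n_Q\mathcal E_Q$ for every $i\in Q$. Hence (7) holds with $B=O(\log^2n)$, which is $o(m^2)$. Proposition 9 now gives $\lambda\ge c/m^2\ge c(\log n/n)^{2/d}$. Therefore
$$T^*/\lambda=O\big(n^{2/d}(\log n)^{1/2-2/d}\big),$$
and (3) completes the proof. ∎

## VIII. Conclusions

We determined the order of the least slot mixing time of the natural random walk in three classes of topologies on random nodes. Long-range links added to a supercritical disk graph can improve this order exactly when $d<4$. In two and three dimensions, a polynomial gain requires unequal degrees, and it is achieved by concentrating the longest links on a small set of gateways. With balanced degrees, the threshold $d=2$ of [1] returns, although power control gives a logarithmic gain at the threshold itself.

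Our constructions use knowledge of the node positions and do not count the cost of setting up the schedule. The $\sqrt{\log n}$ connectivity law also relies on the power-law path loss holding at very short distances. We have not determined the optimum over all connected graphs for $d\ge5$ with power control. There, Proposition 8 gives $\Omega(n^{2/d}\log n)$, and Theorem 19 gives an upper bound that is larger by a factor $(\log n)^{1/2-2/d}$.
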